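# Individual lower rates of convergence at every sample size for noiseless regression over convex classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous function on $[0,1]^d$ is to be estimated from its exact values at $n$ points, which may be chosen sequentially and at random. The error is measured in $L_q(\mu)$, $1\le q<\infty$, or in the supremum norm ($q=\infty$). Let $\mathcal F$ be any convex class which is compact in the supremum norm and has minimax rate $n^{-\alpha}$. It is shown that $\mathcal F$ carries one prior such that, for every sequence of estimates, almost every fixed function has error at least $n^{-\alpha}(\log n)^{-\gamma}$ at **all** sufficiently large sample sizes, whenever $\gamma>2-1/\max\{q,2\}$. For nested designs $\gamma>1$ suffices. Examples show that neither threshold can be lowered in general. Along a subsequence of sample sizes, the logarithmic factor can be replaced by any sequence tending to zero. The lower bounds have versions for non-polynomial rates. For compact classes without convexity, a necessary and sufficient condition for such a bound at all large sample sizes is given.

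*AMS classification:* Primary 62G08; secondary 62C20, 65Y20.

*Key words and phrases:* Adaptive design, convex function class, individual lower bound, noiseless regression, superefficiency.

## 1 Introduction

Let $X=[0,1]^d$, and let $m$ be an unknown member of a known nonempty class $\mathcal F\subseteq C(X)$. For $1\le q<\infty$ and a probability measure $\mu$ on $X$, errors are measured by
$$\|f\|=\Big(\int|f|^q\,d\mu\Big)^{1/q},$$
and $G=L_q(\mu)$. For $q=\infty$, $\|\cdot\|$ is the supremum norm and $G=C(X)$.

**Definition 1** *Let $U$ be uniformly distributed on $[0,1]$. An estimate with $n$ evaluations chooses points*
$$z_t=z_t(U,m(z_1),\dots,m(z_{t-1}))\in X\qquad(t=1,\dots,n)$$
*and returns $m_n=m_n(U,m(z_1),\dots,m(z_n))\in G$, where all maps are Borel measurable. A sequence of estimates has nested designs if the maps $z_t$ do not depend on $n$.*

All members of a sequence use the same $U$, which may encode independent random numbers for different $n$. The estimates may depend on $\mathcal F$ and $\mu$, so the lower bounds below also hold when $\mu$ is unknown. The minimax risk and the minimax error in probability are
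$$\bar e(n)=\inf_{m_n}\sup_{m\in\mathcal F}\mathbf E\|m_n-m\|,$$
$$e(n)=\inf\Big\{\eta>0:\text{ some }m_n\text{ has }\mathbf P\{\|m_n-m\|\le\eta\}\ge\tfrac23\text{ for all }m\in\mathcal F\Big\}.$$
Both are nonincreasing, and $e(n)\le3\bar e(n)$.

A minimax lower bound permits a different bad function for each $n$, whereas a computer experiment evaluates one fixed function. For $(p,C)$-smooth functions and the $L_1$ error, Kohler (2014) proved that the minimax rate is $n^{-p/d}$. He also proved an individual lower bound: for any sequence of estimates and any $a_n\downarrow0$, some fixed function has error at least $a_nn^{-p/d}$ infinitely often. His proof places bumps of different scales in disjoint cubes, and the bad sample sizes may be extremely sparse. This raises two questions. For which classes is the minimax rate also the rate for a fixed function? And can one function be bad at every large sample size?

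Individual lower bounds for particular classes appear in Birgé (1986) for density estimation and in Antos, Györfi and Kohler (2000) for regression with noise. For classification see Antos and Lugosi (1998) and Bousquet et al. (2021), and for continuous optimization, including randomized methods, see Hinder and Jiang (2026). Brown, Low and Zhao (1997) showed that nonparametric estimates can be superefficient at every function of a class. The closest general result is Trojan's theorem (see Chapter 10 of Traub, Wasilkowski and Woźniakowski (1988)). It concerns linear problems on Banach spaces and deterministic nested information, and gives a lower bound along a subsequence. Worst-case errors of randomized adaptive methods on convex classes are studied in Krieg, Novak and Ullrich (2024).

In this article both questions are answered for all compact convex classes and all randomized sequential designs. No symmetry, locality or scaling property of the class is needed, and its minimax rate need not be known. A fixed function can be bad at every large $n$ at the price of a power of $\log n$. The critical power is $1$ for nested designs and in general
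$$\gamma_q=2-\frac1r,\qquad r=\max\{q,2\},$$
which is $3/2$ for the $L_1$ and $L_2$ errors and $2$ for the supremum norm.

The main difficulty is that a least favourable prior defeats an estimate only with constant probability, while a statement for all $n$ requires summable exceptional probabilities. The proof averages about $\log n$ independent functions drawn from such a prior. Many of their posteriors stay away from every subspace of dimension of order $\log n$, because a few more evaluations would otherwise suffice for estimation. This forces the posterior of the average to be spread out.

In the sequel a prior is a Borel probability measure on $\mathcal F$, and compactness refers to the supremum norm. $\mathbf P_\Pi$ denotes probability when $m$ is drawn from the prior $\Pi$ independently of $U$. Distances to subspaces refer to $\|\cdot\|$, and $1/\infty=0$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity.

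Section 2 states the results, and Section 3 gives the proofs.

## 2 Main results

Our main result compares the error at a fixed function with the minimax error.

**Theorem 1** *Let $\mathcal F\subseteq C(X)$ be compact and convex, and let $1\le q\le\infty$. For each of the following assertions there is a prior $\Pi$, not depending on the estimates, such that for every sequence of estimates the assertion holds with probability one for $\Pi$-almost every $m$.*

*a) For a given positive sequence $a_n\to0$,*
$$\|m_n-m\|\ge a_n\cdot e(8n)\quad\text{for infinitely many }n.$$

*b) For every $\gamma>\gamma_q$,*
$$\|m_n-m\|\ge\frac{e(8n)}{(\log n)^\gamma}\quad\text{for all sufficiently large }n.\tag{1}$$

*c) If the designs are nested, then (1) holds for every $\gamma>1$.*

Since the prior does not depend on the estimates, a single function is bad for any given countable family of sequences of estimates. For polynomial rates the result can be stated in terms of the usual minimax risk.

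**Corollary 1** *Let $\mathcal F$ be compact and convex with $\bar e(n)\asymp n^{-\alpha}$ for some $\alpha>0$. Then $e(n)\asymp n^{-\alpha}$. In the almost sure sense of Theorem 1 we have*
$$\limsup_{n\to\infty}\frac{\|m_n-m\|}{a_n\cdot n^{-\alpha}}=\infty$$
*for any given positive sequence $a_n\to0$, and*
$$\lim_{n\to\infty}n^\alpha(\log n)^\gamma\|m_n-m\|=\infty$$
*for $\gamma>\gamma_q$, or for $\gamma>1$ if the designs are nested. Both relations also hold, for almost every $m$, with $\mathbf E\|m_n-m\|$ in place of $\|m_n-m\|$.*

Applied to the $(p,C)$-smooth functions vanishing outside $X$, the first relation gives Theorem 4 of Kohler (2014). Theorem 1 applies equally to closures of Sobolev, Besov, mixed smoothness and reproducing kernel balls which embed compactly in $C(X)$. It also applies to the monotone, convex or nonnegative members of these sets.

Next we show that the losses in Theorem 1 cannot be avoided in general.

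**Theorem 2** *Let $\mu$ be Lebesgue measure on $X$ and let $1\le q\le\infty$.*

*a) There are a compact convex class with $e(n)\asymp\bar e(n)\asymp n^{-2}$ and deterministic estimates with nested designs such that, for every $m$ in the class and every $\gamma<1$,*
$$n^2\|m_n-m\|\to0\qquad\text{and}\qquad\liminf_{n\to\infty}n^2(\log n)^\gamma\|m_n-m\|=0 .$$

*b) There are $\alpha>0$, a compact convex class with $e(n)\asymp\bar e(n)\asymp n^{-\alpha}$, and a sequence of estimates such that, for every $m$ in the class and every $\gamma<\gamma_q$,*
$$\liminf_{n\to\infty}n^\alpha(\log n)^\gamma\|m_n-m\|=0\quad\text{with probability one.}$$

Particular classes may admit smaller losses. We make no claim about the boundary values $\gamma=1$ and $\gamma=\gamma_q$.

Convexity cannot be dropped from Theorem 1, as the remark in Section 3.3 shows. Our last theorem says exactly when a bound at every large sample size holds for a general compact class.

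**Theorem 3** *Let $\mathcal F\subseteq C(X)$ be compact, and let $\eta_n>0$ $(n\in\mathbb N)$. Exactly one of the following statements holds.*

*(i) There is a sequence of estimates such that, for every $m\in\mathcal F$, with probability one $\|m_n-m\|<\eta_n$ for infinitely many $n$.*

*(ii) There is a prior $\Pi$ with $\sum_n\sup_{m_n}\mathbf P_\Pi\{\|m_n-m\|<\eta_n\}<\infty$.*

*In case (ii), for every sequence of estimates and $\Pi$-almost every $m$, with probability one $\|m_n-m\|\ge\eta_n$ for all sufficiently large $n$.*

## 3 Proofs

### 3.1 Proof of Theorem 1

We need five lemmas. The first two use only the compactness of $\mathcal F$.

**Lemma 1** *Let $\Lambda$ be a probability measure on $\mathcal F^k$ and let $\delta>0$. Consider a deterministic procedure which chooses $n$ points sequentially, observes the vector $(f_1(z),\dots,f_k(z))$ at each of them, and returns an element of $G$. Its output can be approximated within $\delta$, with $\Lambda$-probability at least $1-\delta$, by procedures of the same kind with either of the following properties.*

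*a) The output is a continuous function of $(f_1,\dots,f_k)$.*

*b) For some $h>0$, the observed values are used only after rounding down to multiples of $h$.*

**Proof.** Since $G$ is separable, we may first approximate the output map in probability by a map with finitely many values. Apply Lusin's theorem to the law of the first $t$ observations, for each $t\le n$. It gives a compact set of probability arbitrarily close to one on which the map choosing the next point, or the output if $t=n$, is continuous.

By Tietze's theorem these restrictions extend to continuous maps into the cube $X$, or into a finite-dimensional subspace of $G$. The resulting procedure agrees with the previous one whenever the observations lie in all these compact sets. As $(f,z)\mapsto f(z)$ is continuous, this proves a).

Now round the observations in this continuous procedure. The class $\mathcal F$ is bounded and equicontinuous, and the maps are uniformly continuous on bounded sets. By induction on $t$, the points, observations and output converge uniformly as $h\to0$. This proves b). $\square$

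The next lemma is a form of the duality between randomized methods and priors associated with Bakhvalov and Yao.

**Lemma 2** *Let $J\subseteq\mathbb N$, $c>0$ and $\eta_n>0$. Assume that every prior $\Pi$ satisfies*
$$\sum_{n\in J}\sup_{m_n}\mathbf P_\Pi\{\|m_n-m\|<\eta_n\}>c.$$
*Then there are a finite set $J'\subseteq J$ and estimates $m_n$ such that*
$$\sum_{n\in J'}\mathbf P\{\|m_n-m\|<\eta_n\}>c\quad\text{for all }m\in\mathcal F.\tag{2}$$

**Proof.** Let $\mathcal C$ consist of all continuous functions on $\mathcal F$ which are bounded above by the left-hand side of (2) for some $J'$ and some estimates. This set is convex, because estimates can be mixed by a coin toss.

Fix $\Pi$. By conditioning on $U$, the suprema in the assumption may be restricted to deterministic estimates. Given such an $m_n$, let $\tilde m_n$ be its approximation from Lemma 1 a). The function $\min\{1,(\eta_n-\|\tilde m_n-m\|)_+/\delta\}$ is continuous in $m$ and is at most the indicator of $\{\|\tilde m_n-m\|<\eta_n\}$. Its $\Pi$-integral is at least
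$$\mathbf P_\Pi\{\|m_n-m\|\le\eta_n-2\delta\}-\delta.$$
Letting $\delta\to0$ and summing over finite subsets of $J$ gives $\sup_{\varphi\in\mathcal C}\int\varphi\,d\Pi>c$.

The priors form a weakly compact convex set, and $\int\varphi\,d\Pi$ is affine in each argument and continuous in $\Pi$. The minimax theorem of Fan (1953) therefore yields
$$\sup_{\varphi\in\mathcal C}\min_{m\in\mathcal F}\varphi(m)=\min_\Pi\sup_{\varphi\in\mathcal C}\int\varphi\,d\Pi>c.\qquad\square$$

The third lemma combines two known devices: weighted sampling (cf. Cohen and Migliorati (2017)) and norming sets obtained from powers (cf. Barvinok (2014) and Bos (2018)). Recall that a normed space of finite dimension has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one.

**Lemma 3** *For every $\kappa>0$ there is $c_1=c_1(\kappa,q)\ge1$ with the following property. For every subspace $V\subseteq C(X)$ of dimension at most $D$, there is an estimate $\hat m$ with at most $c_12^{\kappa D}$ evaluations such that*
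$$\mathbf E\|\hat m-m\|\le c_1\cdot\operatorname{dist}(m,V)\qquad(m\in C(X)).$$

**Proof.** We may assume that $\|\cdot\|$ is a norm on $V$ and that $\dim V=D\ge1$. We construct a seminorm $\|\cdot\|_*$, depending on $N\le c2^{\kappa D}$ function values, such that
$$\|v\|\le c\|v\|_*\quad(v\in V),\qquad\mathbf E\|f\|_*\le2\|f\|\quad(f\in C(X)).\tag{3}$$
A minimizer $\hat m$ of $\|m-\cdot\|_*$ over $V$ then satisfies $\|\hat m-v\|\le2c\|m-v\|_*$ for every $v\in V$, which implies the assertion.

Let $q<\infty$. Choose an Auerbach basis $u_1,\dots,u_D$ and set $w=D^{-1}\sum_l|u_l|^q$. Then $\int w\,d\mu=1$ and $|v|^q\le D^q\|v\|^qw$ for $v\in V$. Draw $x_1,\dots,x_N$ independently from $w\,d\mu$ and put
$$\|f\|_*^q=\frac1N\sum_{t=1}^N\frac{|f(x_t)|^q}{w(x_t)}.$$
The expectation of this quantity is at most $\|f\|^q$, with equality on $V$.

Take a $1/8$-net of the unit sphere of $V$ with at most $17^D$ points, and let $N$ be a sufficiently large multiple of $D^{2q+1}$. By Hoeffding's inequality, with probability at least $1/2$ all points of the net satisfy $3/4\le\|v\|_*\le5/4$. This implies $\|v\|\le2\|v\|_*$ on $V$. Drawing the points conditionally on this event gives (3).

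Let $q=\infty$ and $s=\lceil\kappa'D\rceil$. The products of $s$ elements of $V$ span a space $W$ of dimension
$$N\le\binom{D+s}{s}\le\big(3(1+1/\kappa')\big)^s.$$
This is at most $c2^{\kappa D}$ if $\kappa'$ is small enough. Choose $x_1,\dots,x_N$ to maximize the absolute determinant of the values of a basis of $W$, and set $\|f\|_*=\max_t|f(x_t)|$. Cramer's rule gives $\|f\|\le N\|f\|_*$ on $W$. Taking $f=v^s$ yields $\|v\|\le3(1+1/\kappa')\|v\|_*$, and hence (3). $\square$

**Lemma 4** *Let $g,v_1,\dots,v_k\in G$ and $\eta>0$, and set $V_i=\operatorname{span}(v_1,\dots,v_i)$, $V_0=\{0\}$. Assume that $\operatorname{dist}(v_i,V_{i-1})>\eta$ for $L\ge1$ indices $i$. Then independent uniform signs $\xi_i$ satisfy*
$$\mathbf P\Big\{\Big\|g+\sum_{i=1}^k\xi_iv_i\Big\|<\frac{c_2\,\eta\,L^{1/r}}{\sqrt{\log(k+2)}}\Big\}\le\exp(-L/8),$$
*where $c_2>0$ depends only on $q$.*

**Proof.** First let $1<q<\infty$. We use the inequality
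$$\|a\|^r+\lambda\|b\|^r\le\tfrac12\big(\|a+b\|^r+\|a-b\|^r\big),\qquad\lambda=\min\{1,q-1\}.\tag{4}$$
For $q\ge2$ this is Clarkson's inequality, and for $q<2$ it is the inequality of Ball, Carlen and Lieb (1994).

Put $y_i=g+\sum_{l>i}\xi_lv_l$ and $Z_i=\operatorname{dist}(y_i,V_i)$. Then
$$Z_{i-1}=\operatorname{dist}(y_i+\xi_iv_i,V_{i-1})\ge Z_i,$$
and $Z_0$ is the norm in the assertion. Let $i$ be one of the $L$ indices, and let $u_\pm$ be best approximations of $y_i\pm v_i$ from $V_{i-1}$. Apply (4) with
$$a=y_i-\tfrac12(u_++u_-),\qquad b=v_i-\tfrac12(u_+-u_-).$$
Since $\|a\|\ge Z_i$ and $\|b\|>\eta$, at least one value of $\xi_i$ gives $Z_{i-1}^r\ge Z_i^r+\lambda\eta^r$. Such a value is determined by $\xi_{i+1},\dots,\xi_k$. Thus $Z_0^r\ge\lambda\eta^rB$, where $B$ is binomial with parameters $L$ and $1/2$. Hoeffding's inequality gives $\mathbf P\{B<L/4\}\le\exp(-L/8)$.

For $q=\infty$, use $\|b\|\le\max\{\|a+b\|,\|a-b\|\}$ instead of (4). It gives $Z_0>\eta$ whenever $B\ge1$.

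For $q=1$, let $w$ be the average of the absolute values of an Auerbach basis of $W=\operatorname{span}(g,v_1,\dots,v_k)$. Then $|y|\le(k+1)\|y\|w$ on $W$. With $s=1+1/\log(k+2)$, Jensen's inequality and this bound give
$$\|y\|\le\Big(\int_{\{w>0\}}|y/w|^sw\,d\mu\Big)^{1/s}\le(k+1)^{1-1/s}\|y\|\le3\|y\|\qquad(y\in W).$$
Apply the first part of the proof to the middle norm, with $r=2$ and $\lambda=1/\log(k+2)$. $\square$

The following lemma is the main step. The supermartingale in its second step is borrowed from direct product theorems for decision trees (Shaltiel (2003), Drucker (2012)). Write
$$b_k=\frac{k^{1/r-1}}{\sqrt{\log(k+2)}}.$$

**Lemma 5** *Let $\mathcal F$ be compact and convex, and let $A\ge1$. There are $c_3>0$ and $n_0$, depending only on $A$ and $q$, with the following property. For $n\ge n_0$ and $1\le k\le A\log n$, there is a prior $\Pi_{n,k}$ such that every estimate with $n$ evaluations satisfies*
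$$\mathbf P_{\Pi_{n,k}}\{\|m_n-m\|<c_3\,b_k\,e(2n)\}\le2\exp(-k/80).$$

**Proof.** We may assume $\eta_0=e(2n)/2>0$. By Lemma 2 and the definition of $e(2n)$, there is a prior $\Pi$ such that
$$\mathbf P_\Pi\{\|m_{2n}-m\|<\eta_0\}\le\tfrac23\tag{5}$$
for every estimate with $2n$ evaluations. Let $f_1,\dots,f_k$ be independent with law $\Pi$. Define $\Pi_{n,k}$ as the law of $k^{-1}\sum_if_i$, which belongs to $\mathcal F$.

We prove the bound for procedures which observe all $k$ values $f_1(z),\dots,f_k(z)$ at each point. By conditioning on $U$ and by Lemma 1 b), it suffices to treat deterministic procedures using rounded values. The strict inequality in the assertion allows passage to the limit $\delta\to0$. Such a procedure has finitely many possible histories, so its points belong to a finite set $Z$.

*Step 1: one function.* Take $c_1$ from Lemma 3 with $\kappa=1/(2A)$. For $n\ge n_0$ that lemma needs at most $n$ evaluations in dimension $k$. Set $\eta=\eta_0/(10c_1)$, and for a prior $P$ define
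$$\phi(P)=\sup_{\dim V\le k}P\{f:\operatorname{dist}(f,V)\le\eta\},$$
where $V$ ranges over subspaces of $C(X)$.

A state $s$ is a list of points of $Z$ together with the rounded values of one function at these points. We consider only states of positive $\Pi$-probability, and denote by $\Pi_s$ the corresponding conditional law. Any deterministic strategy making $n$ rounded evaluations of $f\sim\Pi$ in $Z$ ends in a state $s$ with
$$\mathbf E\,\phi(\Pi_s)\le\tfrac34.\tag{6}$$
Indeed, choose for each final state a subspace nearly attaining $\phi(\Pi_s)$, and apply Lemma 3 to it. By Markov's inequality, the resulting estimate with $2n$ evaluations has error below $\eta_0$ with probability at least $\frac9{10}\mathbf E\phi(\Pi_s)$, up to an arbitrarily small loss. Hence (5) implies $\mathbf E\phi(\Pi_s)\le20/27$.

*Step 2: all $k$ functions.* For states of length $n$ put $u(s)=1+\phi(\Pi_s)$. For shorter states define recursively
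$$u(s)=\max_{z\in Z}\sum_y\Pi_s\{f(z)\text{ rounds to }y\}\cdot u(s,(z,y)).$$
The maximizing points form a strategy, so (6) gives $u(\emptyset)\le7/4$.

Each history of the procedure specifies states $s_1,\dots,s_k$. Since every point is determined by the earlier rounded values, the history occurs precisely when each $f_i$ agrees with $s_i$. Given the history, the $f_i$ are therefore independent with laws $\Pi_{s_i}$. It follows that $\prod_iu(s_i)$ is a supermartingale in the number of evaluations. The final states thus satisfy
$$\mathbf E\prod_{i=1}^k\big(1+\phi(\Pi_{s_i})\big)\le(7/4)^k.\tag{7}$$

*Step 3: many new directions.* Given the final history, draw independent copies $f_i'\sim\Pi_{s_i}$ and put $v_i=(f_i-f_i')/2$. Call $i$ bad if
$$\operatorname{dist}\big(v_i,\operatorname{span}(v_1,\dots,v_{i-1})\big)\le\eta/2.$$
In that case $f_i$ is within $\eta$ of $\operatorname{span}(f_i',v_1,\dots,v_{i-1})$, a space of dimension at most $k$. Given the history, the preceding pairs and $f_i'$, this has probability at most $\phi(\Pi_{s_i})$. By (7), the number $N$ of bad indices satisfies $\mathbf E\,2^N\le(7/4)^k$. Consequently
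$$\mathbf P\{N>0.9k\}\le\big(\tfrac74\cdot2^{-0.9}\big)^k\le\exp(-k/80).\tag{8}$$

*Step 4: random exchanges.* Let $\xi_i$ be uniform signs, independent of each other and of everything else. Given the history, exchanging $f_i$ and $f_i'$ does not change their joint law, and the output $m_n$ is fixed. Therefore $\sum_if_i-k\,m_n$ has the same law as
$$g+\sum_{i=1}^k\xi_iv_i,\qquad g=\sum_{i=1}^k\frac{f_i+f_i'}2-k\,m_n.$$
Outside the event in (8), apply Lemma 4 conditionally on the history and the pairs, with $L\ge k/10$ and $\eta/2$ in place of $\eta$. Division by $k$ gives the assertion. $\square$

**Proof of Theorem 1.** We use Lemma 5 with $A=120$. Given integers $n_j,k_j$ and positive weights $w_j$ with sum one, draw independent functions $M_j\sim\Pi_{n_j,k_j}$. The index $j$ starts at a value large enough for the lemma to apply. Let $\Pi$ be the law of
$$M=\sum_jw_jM_j,$$
which lies in $\mathcal F$ by convexity and compactness.

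Fix $j$ and condition on all $M_i$ with $i\ne j$. An evaluation of $M$ is then equivalent to an evaluation of $M_j$, and an estimate $m_n$ of $M$ gives the estimate
$$w_j^{-1}\Big(m_n-\sum_{i\ne j}w_iM_i\Big)\tag{9}$$
of $M_j$. Hence, for $n\le n_j$,
$$\mathbf P\{\|m_n-M\|<c_3w_jb_{k_j}e(2n_j)\}\le2\exp(-k_j/80).\tag{10}$$
In each part we apply the Borel–Cantelli lemma to the joint law of $M$ and $U$, and then Fubini's theorem.

a) Take $k_j=j$ and $w_j$ proportional to $2^{-j}$. Choose increasing $n_j$ with $\log n_j\ge j$ and $a_{n_j}\le4^{-j}$. The bounds (10) for $n=n_j$ are summable, and $c_3w_jb_j\ge4^{-j}$ for large $j$. So the assertion holds at all sufficiently large members of the fixed sequence $(n_j)$.

b) Take $n_j=2^j$, $k_j=80j$ and $w_j$ proportional to $1/(j\log^2j)$. The sum of (10) over $2^{j-1}<n\le2^j$ is at most $2^j\exp(-j)$, which is summable in $j$. For these $n$ we have $e(2n_j)\ge e(8n)$, and
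$$w_jb_{k_j}\asymp j^{-\gamma_q}(\log j)^{-5/2}.$$
This proves (1) for all $\gamma>\gamma_q$.

c) Take the same weights, $n_j=2^{j+1}$ and $k_j=\lceil320\log j\rceil$. Let $c_1$ be the constant of Lemma 3 for $\kappa=1$, and define $\eta$ by
$$53c_1\eta=c_3b_{k_j}e(2n_j).$$
We may assume $\eta>0$. Split the sample sizes $2^{j-1}<n\le2^j$ into at most $j^2$ sets with at most $N=\lceil2^j/j^2\rceil$ elements each. Fix one set. Since the designs are nested, all its estimates (9) can be computed from the same $2^j$ evaluations. Approximate them within $\eta$ by elements of a countable dense subset of $C(X)$, and call these the candidates.

Suppose that one of the estimates has error below $\eta$, so that some candidate $g_*$ is within $2\eta$ of $M_j$. As long as two remaining candidates are more than $50c_1\eta$ apart, apply Lemma 3 to their span and give a vote to the candidate nearer to the result. Repeat this $O(j)$ times and delete the loser of the majority vote.

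If $g_*$ takes part, the result is within $22c_1\eta$ of $g_*$ with probability at least $9/10$, and then $g_*$ receives the vote. The number of repetitions can therefore be chosen so that $g_*$ survives all comparisons with probability at least $1/2$. In that case every final survivor is within $52c_1\eta$ of $M_j$.

This procedure uses $2^j+O(Nj)\le n_j$ evaluations for large $j$. By Lemma 5, the probability that some estimate of the set has error below $\eta$ is at most $4j^{-4}$. Summing over the sets gives $4j^{-2}$, which is summable. Finally, $w_j\eta\ge j^{-\gamma}e(8n)$ for every $\gamma>1$, all large $j$ and $2^{j-1}<n\le2^j$. This proves c). $\square$

### 3.2 Proof of Corollary 1

Fix $R\in\mathbb N$. Run independently $R$ estimates nearly attaining $e(n)$ and one nearly attaining $\bar e(n)$. Approximate their outputs by elements of a countable dense subset of $C(X)$, and apply Lemma 3 with $\kappa=1$ to their span. All of the first $R$ estimates fail with probability at most $3^{-R}$. Thus, for large $n$,
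$$\bar e((R+2)n)\le c_1\big(e(n)+3^{-R}\bar e(n)\big).$$
Since $3^{-R}(R+2)^\alpha\to0$, a sufficiently large fixed $R$ gives $e(n)\ge cn^{-\alpha}$.

Now apply Theorem 1 with $\sqrt{a_n}$ in place of $a_n$, and with a slightly smaller $\gamma$. The statements about expectations follow from Fatou's lemma, used in part a) along the fixed sequence $(n_j)$. $\square$

### 3.3 Proof of Theorem 2

It suffices to treat $d=1$, since the functions may depend on the first coordinate only. Choose disjoint intervals $I_\ell\subseteq[0,1]$ with lengths proportional to $\ell^{-2}$ $(\ell\in\mathbb N)$. A tent on a cell is a nonnegative piecewise linear function with one peak, vanishing at the ends of the cell and outside it.

**Two classes.** Each class has finitely many generators $h$ on each *level* $\ell$. They are supported in $I_\ell$, and their supremum norms tend to zero as $\ell\to\infty$. The class consists of all sums $\sum_ht_hh$ with $t_h\ge0$ and $\sum_ht_h\le1$, so it is compact and convex. The *mass* of a set of generators is the sum of their coefficients. The generators of level $\ell$ form $2^\ell$ *groups*.

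For $\mathcal F_1$ let $\alpha=2$. Divide $I_\ell$ into $2^\ell$ equal cells, and let $h_{\ell,\nu}$ be a tent on the $\nu$-th cell with $\|h_{\ell,\nu}\|=2^{-\ell\alpha}$. Each generator is a group. We also call it an *object*, with coefficient $T_\nu=t_{\ell,\nu}$.

The class $\mathcal F_2$ is used for $q<2$. Let $\alpha=1/20$ and $D_\ell=2^{2^\ell}$. Its generators are
$$h_{\ell,\nu,i}=\rho_{\ell,i}+\sigma_{\ell,\nu,i}\qquad(1\le\nu\le2^\ell,\ 0\le i<D_\ell).$$
Here $\nu$ is the group and $i$ is the object, with coefficient $T_i=\sum_\nu t_{\ell,\nu,i}$. The two summands are defined as follows.

- Divide the left half of $I_\ell$ into equal cells indexed by $\omega\in\{-1,1\}^{D_\ell}$, carrying congruent tents $\tau_\omega$. Set $\rho_{\ell,i}=\sum_\omega\omega_i\tau_\omega$, with the common height chosen so that $\|\rho_{\ell,i}\|=2^{-\ell\alpha}$.
- Divide the right half into cells indexed by $(\nu,a)$, where $a\in\{0,\dots,D_\ell-1\}^{D_\ell}$. They carry tents $\tau_{\nu,a}$ of height $2^{-\ell}D_\ell^{-2}$. Set $\sigma_{\ell,\nu,i}=\sum_aa_i\tau_{\nu,a}$.

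One evaluation in the right half reveals $\sum_ia_it_{\ell,\nu,i}$ for any chosen $\nu$ and $a$. Two evaluations in the left half, with sign vectors differing only at $i$, reveal $T_i$. In both classes, one evaluation reveals the mass of a chosen group, and we call this *opening* the group. Moreover,
$$\Big\|\sum_\nu T_\nu h_{\ell,\nu}\Big\|=2^{-\ell\alpha}\|T\|_{\ell_q},\qquad\Big\|\sum_iT_i\rho_{\ell,i}\Big\|\le2^{-\ell\alpha}\|T\|_{\ell_2}\quad(q<2).\tag{11}$$
Distinct functions $h_{\ell,\nu}$ of one level have distance at least $2^{-\ell\alpha}$, and so do distinct $\rho_{\ell,i}$.

**Lower bounds for $e(n)$.** Choose $\ell$ with $10n\le2^\ell<20n$, let $m$ be a uniformly chosen generator of level $\ell$, and fix $U$.

In $\mathcal F_1$, the run on the zero function visits at most $n$ cells. So with probability at least $0.9$ the estimate returns its output for the zero function. This output is at distance less than $2^{-\ell\alpha}/2$ from at most one generator of level $\ell$.

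In $\mathcal F_2$, the run on $\rho_{\ell,i}$ visits right-half cells of at most $n$ groups. So with probability at least $0.9$ it coincides with the run on $h_{\ell,\nu,i}$. As $i$ varies, the runs on $\rho_{\ell,i}$ have at most $2^n$ outputs, because at most two values are possible at each point. On the left half of $I_\ell$, each output is at distance less than $2^{-\ell\alpha}/2$ from at most one of the $D_\ell\ge2^{10n}$ functions $\rho_{\ell,i}$.

In both cases an error below $2^{-\ell\alpha}/2$ has probability at most $0.2$. Hence $e(n)\ge cn^{-\alpha}$.

**Levels of small mass.** For large $n$ put
$$j=\lfloor\log_2n\rfloor-3,\qquad\Delta=\lceil(2/\alpha)\log_2j\rceil.$$
For a fixed $m$, let $S_j$ be the total mass of the levels $j<\ell\le j+\Delta$. Level $\ell$ is counted in $O(\log\ell)$ of these sums, so $\sum_jS_j/\log j<\infty$. Therefore
$$S_j\le(\log j)/j\quad\text{for infinitely many }j.\tag{12}$$
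By (11), omitting all objects above level $j+\Delta$ causes an error of at most $2^{-j\alpha}j^{-2}$.

**Proof of a).** In $\mathcal F_1$, open the groups level by level and return the sum of the terms found. With $n$ evaluations all levels up to $j$ are complete. The error is at most $2^{-j\alpha}$ times the mass above level $j$. It is thus $O(n^{-2})$ uniformly, and $o(n^{-2})$ for each $m$. It is also at most $2^{-j\alpha}(S_j+j^{-2})$, so (12) completes the proof.

*Remark.* The generators of $\mathcal F_1$ together with zero form a compact class with $e(n)\asymp n^{-2}$. The estimate just described recovers each of its members exactly for large $n$. Thus Theorem 1 fails without convexity.

**The estimate for b).** Use $\mathcal F_1$ if $q\ge2$ and $\mathcal F_2$ if $q<2$, with independent random numbers for different $n$.

Open all groups of levels $\ell\le j$. Split the groups of levels $j<\ell\le j+\Delta$ into $Q=j2^{\Delta+1}$ blocks of size at most $\lceil2^j/j\rceil$. Draw $j$ blocks independently and uniformly, and open their groups. This costs at most $3n/8+j$ evaluations. For $\mathcal F_1$, return the sum of the terms found.

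For $\mathcal F_2$, we claim that $o(n)$ further evaluations produce, for each level $\ell\le j+\Delta$, a list of at most $\lceil n^{1/4}\rceil$ objects with the following property:

$(*)$ With probability at least $1-1/n$, the lists contain all objects whose mass within the opened groups is at least $n^{-1/5}$.

The method is a two-stage variant of the adaptive sparse recovery of Indyk, Price and Woodruff (2011). Fix $\ell$, put $\beta=\lceil\sqrt n\rceil$, and repeat the following steps $\lceil n^{1/4}\rceil$ times independently.

1. Select an opened group $\nu$ with probability equal to its mass. With the remaining probability do nothing.
2. Give the objects independent uniform labels in $\{0,1\}^{4\beta}$. Select a label with probability proportional to its mass in group $\nu$. Choosing its bits successively takes $4\beta$ evaluations.
3. Write the indices $i$ in base $2^\beta$. For each of the $\lceil2^\ell/\beta\rceil$ digits, use one evaluation to compute its mean over the objects with the selected label, weighted by $t_{\ell,\nu,i}$. Round these means, and add the resulting index to the list if it is valid.

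Over all levels this takes $n^{3/4}(\log n)^{O(1)}$ evaluations.

Steps 1 and 2 amount to drawing a pair $(\nu,i)$ with probability $t_{\ell,\nu,i}$, independently of the labels, and learning $\nu$ and the label of $i$. The other objects with this label have expected mass at most $2^{-4\beta}$ in group $\nu$. So their mass is at most $2^{-2\beta}$ with probability at least $1-2^{-2\beta}$. If moreover $t_{\ell,\nu,i}\ge n^{-2}$, every mean in step 3 differs from the corresponding digit of $i$ by at most $2^{-\beta}n^2<1/2$, and $i$ is found.

For a given object, the pairs with coefficient below $n^{-2}$ have total mass at most $2^\ell n^{-2}=o(n^{-1/5})$. An object as in $(*)$ is therefore found in each repetition with probability at least $n^{-1/5}/4$. There are at most $n^{1/5}$ such objects, and $(*)$ follows.

Read $T_i$ for all listed objects and return the sum of the corresponding terms $T_i\rho_{\ell,i}$. On levels with $2^\ell D_\ell\le\sqrt n$, instead read all coefficients by taking unit vectors $a$, and return the exact contribution of the level. This costs $O(\sqrt n)$ further evaluations. On the other levels, the omitted functions $\sigma_{\ell,\nu,i}$ contribute at most $n^{-1/2}$ in total.

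On the event in $(*)$, (11) shows that the objects omitted on levels $\ell\le j$ contribute $O(n^{-1/10})=O(n^{-2\alpha})$. The objects above level $j$ always contribute at most $2^{-j\alpha}$, and the total error is always bounded. Hence $\bar e(n)=O(n^{-\alpha})$ for $\mathcal F_2$ as well.

**Proof of b).** Fix $m$, a small $\kappa>0$, and a large $j$ satisfying (12). Call an object on the levels $j<\ell\le j+\Delta$ heavy if its coefficient is at least $\theta=j^{-2+2\kappa}$. The number of heavy objects is
$$H\le S_j/\theta\le j^{1-2\kappa}\log j\le j.$$
For each of them, some block contains at least $\theta/Q\ge n^{-1/5}$ of its mass. All these blocks are drawn with probability at least $Q^{-H}$. Since $Q=j^{O(1)}$, all heavy objects are found with probability at least
$$\tfrac12Q^{-H}=2^{-o(j)}.$$
For $\mathcal F_2$, this bound includes the event in $(*)$.

On this event, the omitted coefficients on each of these $\Delta$ levels have $\ell_r$ norm at most $\theta^{1-1/r}S_j^{1/r}$. By (11) and (12),
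$$\|m_n-m\|\le2^{-j\alpha}\big(\Delta\,\theta^{1-1/r}S_j^{1/r}+j^{-2}\big)+O(n^{-2\alpha})\le n^{-\alpha}(\log n)^{-\gamma_q+3\kappa}.\tag{13}$$
There are $2^{j+3}$ sample sizes belonging to each $j$, so the probabilities of (13) have an infinite sum. These events are independent, and thus infinitely many of them occur with probability one. As $\kappa$ is arbitrary, b) follows. $\square$

### 3.4 Proof of Theorem 3

If (ii) holds, the Borel–Cantelli lemma and Fubini's theorem give the last assertion of the theorem, which excludes (i).

Suppose that (ii) fails. Then every tail of the series in (ii) diverges for every prior. Apply Lemma 2 repeatedly with $c=1$ and $J=\{N,N+1,\dots\}$, each time choosing $N$ beyond the sample sizes already used. We obtain disjoint finite sets $J_1,J_2,\dots$ and estimates such that
$$\sum_{n\in J_l}\mathbf P\{\|m_n-m\|<\eta_n\}>1\qquad(m\in\mathcal F,\ l\in\mathbb N).$$
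Use independent random numbers for different $n$, and arbitrary estimates at the remaining sample sizes. For every fixed $m$, the second Borel–Cantelli lemma gives (i). $\square$
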